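# A converse to Lagrangian Hedging: memoryless scale-free no-regret rules have potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regret matching, polynomial weights and Gordon's Lagrangian Hedging algorithms all predict by normalizing the gradient of a potential at the current regret vector. Suitable potentials are known to be sufficient for low regret. We prove a converse. We consider linear prediction over any compact convex hypothesis set, with costs ranging over a norm ball, and rules whose play depends only on the direction of the regret vector. Every such rule either suffers linear regret or is, almost everywhere outside the safe set, the normalized gradient of a unique homogeneous potential. No continuity or measurability is assumed. For continuous rules, this condition characterizes no regret.

The potential also governs the rate. Under the usual smoothness and growth conditions it determines the exact leading constant of the worst-case regret, and convex potentials come arbitrarily close to the best constant of any rule in the class. We also prove a converse for Hedge-like rules, and a weaker, limiting converse for deterministic learners with arbitrary memory.

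**Keywords:** Lagrangian Hedging, regret matching, potential functions, online convex programming, Blackwell approachability, integrability, lower bounds.

## 1 Introduction

On each trial $t$ a learner selects a hypothesis $y_t\in\mathcal Y$, sees a cost vector $c_t$, and pays $c_t\cdot y_t$. Its regret after $T$ trials is

$$\sum_{t=1}^T c_t\cdot y_t-\min_{y\in\mathcal Y}\sum_{t=1}^T c_t\cdot y .$$

The regrets against all fixed hypotheses can be stored in a single *regret vector* $s_t$, and many learners keep no other state. Such a learner is just a function, $y_t=f(s_t)$. Which functions keep the regret sublinear?

The known answers are sufficient conditions. Blackwell [2], Hart and Mas-Colell [4], and Cesa-Bianchi and Lugosi [5] each take $f$ to be the normalized gradient of a potential. Gordon's Lagrangian Hedging (LH) algorithms [1] carry this recipe to arbitrary hypothesis sets and general convex potentials. These results leave open whether the potential is only a device of the proof. There might be many good rules with no potential, and a rule with a potential might do much better than its potential suggests.

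We rule out both possibilities for *scale-free* rules, those which do not depend on the unit in which costs are measured. Such a rule must have a potential in order to avoid linear regret. The potential can be recovered from the rule by a line integral, and it supplies lower bounds on regret as well as upper bounds. The condition is restrictive: with three or more experts, the average of regret matching and the rule that plays in proportion to squared positive regrets has linear regret, although each is no-regret alone.

## 2 Regret-based rules

### 2.1 Problem definition

The hypothesis set $\mathcal Y\subset\mathbb R^d$ is compact and convex, with at least two points. As in [1], we fix a vector $u$ with $u\cdot y=1$ on $\mathcal Y$, adding a constant coordinate if needed. The regret vector starts at $s_1=0$ and obeys

$$s_{t+1}=s_t+(y_t\cdot c_t)u-c_t. \tag{1}$$

The regret at $s$ is $\rho(s)=\max_{y\in\mathcal Y}y\cdot s$, and $\rho(s+tu)=\rho(s)+t$. The *safe set* is $\mathcal S=\{\rho\le0\}$. Its complement $\Omega$ is an open cone, star-shaped about $u$.

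Adding a multiple of $u$ to $c_t$ does not affect (1). We therefore measure costs with a seminorm $\|\cdot\|$ whose kernel is $\mathbb Ru$, and allow every cost with $\|c\|\le1$. For expert advice with costs in $[0,1]^d$, this means $\|c\|=\max_i c_i-\min_i c_i$. We write $\|\cdot\|_*$ for the dual norm on $u^\perp$ and $|\cdot|$ for the Euclidean norm.

A *rule* is any function $f:\mathbb R^d\to\mathcal Y$. It is *scale-free* if $f(\lambda s)=f(s)$ for all $s\in\Omega$ and $\lambda>0$. Examples are regret matching [3], polynomial weights [5], NormalHedge [6], and LH with any homogeneous hedging function.

Let $R(T)$ be the supremum of $\rho(s_{T+1})$ over all allowed cost sequences. It is nondecreasing, since zero costs are allowed. A rule is *no-regret* if $R(T)=o(T)$, and it has *linear regret* if $\liminf R(T)/T>0$. Rules are deterministic, so our lower bounds hold for cost sequences fixed in advance.

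### 2.2 Replacing costs by moves

The increments that (1) permits at $s$ are exactly the vectors $\Delta$ with

$$f(s)\cdot\Delta=0,\qquad \|\Delta\|\le1; \tag{2}$$

the cost $c=-\Delta$ produces the increment $\Delta$. We call these vectors the *moves* at $s$. A point is *reachable* if finitely many moves lead to it from $0$. Since $\mathcal Y$ is compact, there is a constant $L$ with $|\Delta|\le L$ for every move.

## 3 Related work

The closest results are the sufficient conditions already mentioned. Hart and Mas-Colell [4] require a continuous, integrable direction field that points away from the target set, and show by example that their conditions cannot simply be dropped. Gordon [1] obtains rates from three conditions on a convex potential: it is nonpositive on $\mathcal S$, it has bounded curvature, and it grows with the distance from $\mathcal S$ (his Equations 4, 9 and 10). We know of no earlier theorem that derives such conditions from the regret guarantee.

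The universality theorems of Srebro, Sridharan and Tewari [7] and of Gatmiry, Schneider and Jegelka [8] say that *some* regularized learner is nearly optimal. They do not describe a given learner. The Burkholder method of Foster, Rakhlin and Sridharan [9] builds a value function from an achievable regret bound. We use that construction in Theorem 2, where the new point is that the value function must be a multiple of the rule's own squared potential.

Cyclic adversaries have been used against particular algorithms. Soleymani, Farina and Jaillet [10] show that mirror descent has linear regret against deviation fields with nonzero mirror circulation. Barakat et al. [11] find a related geometric obstruction for gradient descent on hidden-convex losses. In those papers the algorithm is fixed, while here the rule is the unknown.

The principle that an absence of profitable cycles forces integrability is old. It appears in demand theory [12], in Varian's multiplicative test for homothetic preferences [13], and in the portfolio theory of Pal and Wong [14]. Our Equation (4) has the same form as the last two. The conclusion of Lemma 7 is close to the notion of a conservative field in Bolte and Pauwels [15]. Our setting adds one difficulty: good rules do have profitable cycles, since their regret grows like $\sqrt T$. We need cycles whose profit persists as the steps shrink, and we must find them without any regularity of $f$.

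## 4 Potentials

A *potential* for a scale-free rule $f$ is a continuous function $G:\mathbb R^d\to[0,\infty)$ with the following properties. It is positively homogeneous of degree one, vanishes exactly on $\mathcal S$, is locally Lipschitz on $\Omega$, and is normalized by $G(u)=1$. And, for almost every $s\in\Omega$, we have $u\cdot\nabla G(s)>0$ and

$$f(s)=\frac{\nabla G(s)}{u\cdot\nabla G(s)}. \tag{3}$$

Equation (3) is the gradient form of the LH algorithm, applied to $G$ or equivalently to $G^2$. We do not require convexity; Section 6.3 shows why.

To see where a potential comes from, define

$$m(s)=f(s)\cdot s,\qquad p(s)=f(s)/m(s),$$

and suppose for the moment that $m>0$ on $\Omega$. From the state $rx$, where $r>0$, the adversary can move to the ray through any sufficiently close $x'$. By (2), it lands at $r'x'$, where

$$r'=\frac{r}{1+p(x)\cdot(x'-x)},\qquad\text{so}\qquad \ln\frac{r'}r\ge-p(x)\cdot(x'-x). \tag{4}$$

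Thus the adversary controls the direction of the regret vector, and the rule determines its length. If $p$ has nonzero circulation around a loop, then traversing the loop in the right orientation multiplies $r$ by a constant greater than one. The trip takes $O(r)$ trials, so repeating it gives linear regret. A good rule must therefore have $p=\nabla\ln G$ for some $G$.

## 5 Theoretical results

### 5.1 Gradient form

Our main result is proved in Appendix A.

**Theorem 1** *Let $f$ be any scale-free rule.*

*(a) If $f$ does not have linear regret, it has a unique potential. Moreover, $f$ is continuous at almost every point of $\Omega$, and (3) holds at each point of $\Omega$ where $f$ is continuous.*

*(b) If $f$ is continuous on $\Omega$, it is no-regret if and only if it has a potential.*

*(c) If $f$ is continuously differentiable on $\Omega$, it is no-regret if and only if $m>0$ and the Jacobian of $p$ is symmetric throughout $\Omega$.*

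Sufficiency in (b) is essentially the argument of [4]. It needs some regularity, since follow-the-leader has the potential $[\rho]_+$ and has linear regret.

The usual analysis bounds the regret by the potential, and then bounds the growth of the potential in one trial. The next theorem says that this analysis proves every true bound of its kind, with no loss in the constant.

**Theorem 2** *Let $f$ be any scale-free rule that is constant on $\mathcal S$, and let $0<K<\infty$. The following are equivalent.*

*(i) Every finite sequence of costs, of any size, gives $\rho(s_{T+1})\le K\big(\sum_t\|c_t\|^2\big)^{1/2}$.*

*(ii) The rule has a potential $G$, and some multiple $F$ of $G^2$ satisfies $[\rho]_+^2\le F$ and*

$$F(s+\Delta)\le F(s)+K^2\|\Delta\|^2\qquad\text{whenever } f(s)\cdot\Delta=0 .$$

For bounds in terms of $T$, the relevant constants are

$$\alpha=\sup_{s\in\Omega}\frac{\rho(s)}{G(s)},\qquad \kappa=\operatorname*{ess\,sup}_{s\in\Omega}\ \max_{\Delta}\ G(s)\,\nabla^2G(s)[\Delta,\Delta], \tag{5}$$

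where $\Delta$ ranges over the moves at $s$. The product $\alpha\sqrt\kappa$ does not depend on how $G$ is normalized.

**Theorem 3** *Let $f$ be a scale-free rule.*

*(a) If $\liminf R(T)/\sqrt T<\infty$, then the potential of $f$ has a second-order expansion almost everywhere in $\Omega$, both $\alpha$ and $\kappa$ are positive and finite, and*

$$\liminf_{T\to\infty}R(T)/\sqrt T\ge\alpha\sqrt\kappa .$$

*(b) Suppose $f$ is continuous on $\Omega$ and has a potential $G$ such that $\alpha<\infty$ and $G^2$ has a Lipschitz gradient. Then*

$$R(T)=(1+o(1))\,\alpha\sqrt{\kappa T}.$$

Part (b) covers every LH algorithm whose potential is homogeneous of degree two and meets Gordon's conditions with exponent two. The two suprema in (5) may be approached in different places. The adversary exploits both, by accumulating potential in one place and converting it to regret in the other.

### 5.2 Optimization form

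The optimization form of LH starts from a hedging function $W$ on the cone $\bar{\mathcal Y}=\{\lambda y:\lambda\ge0,\ y\in\mathcal Y\}$. It maximizes $s\cdot\bar y-W(\bar y)$ and normalizes the maximizer. Its potentials are always convex, and we now show that this restriction costs nothing asymptotically.

Call $v$ *admissible* if it is smooth and positive on a neighborhood of $\mathcal Y$ in its affine hull, and

$$v(y)\,\nabla^2v(y)[\xi,\xi]\ge\|\xi\|_*^2 \tag{6}$$

for all $y\in\mathcal Y$ and all $\xi$ parallel to $\mathcal Y$. Let $\gamma^*$ be the infimum of $\max_{\mathcal Y}v$ over admissible $v$.

**Theorem 4** *Every scale-free rule has $\liminf R(T)/\sqrt T\ge\gamma^*$. Conversely, if $v$ is admissible, the LH algorithm with $W(\lambda y)=\lambda^2v(y)^2/2$ is scale-free, its potential meets Gordon's conditions with exponent two, and*

$$\limsup_{T\to\infty} R(T)/\sqrt T\le\max_{\mathcal Y}v .$$

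Theorems 2–4 are proved in Appendix B.

### 5.3 Other learners

Hedge has a different symmetry. It is *shift-invariant*, meaning that $f(s+tu)=f(s)$ for all $t$, and it uses a learning rate.

**Theorem 5** *Let $f$ be any shift-invariant rule, and let $R_\eta(T)$ be the worst-case regret of $s\mapsto f(\eta s)$. Suppose that*

$$\liminf_{\eta\downarrow0}\ \liminf_{T\to\infty}R_\eta(T)/T=0 .$$

*Then $f$ is continuous almost everywhere. There is a Lipschitz function $\psi\le\rho$ with $f=\nabla\psi$ wherever $f$ is continuous.*

Without a symmetry, a good rule can be arbitrary on a bounded set (Section 6.3). A converse still holds along the surface of worst-case regret vectors, even when the learner has memory.

Consider deterministic learners indexed by $k$. Suppose learner $k$ has worst-case regret at most $r_k$ over $T_k$ trials, where $r_k\to\infty$ and $r_k/T_k\to0$. Call $y$ a *limit play at $z$* if, along some subsequence, learner $k$ has a history with regret vector $s^{(k)}$ and next play $y^{(k)}$ such that $s^{(k)}/r_k\to z$ and $y^{(k)}\to y$. Let $\mathcal Y(z)$ be the closed convex hull of the limit plays at $z$.

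**Theorem 6** *There is a Lipschitz function $\psi$ with $\rho-1\le\psi\le\rho$ and $\psi(s+tu)=\psi(s)+t$ such that*

$$\nabla\psi(s)\in\mathcal Y\big(s-\psi(s)u\big)$$

*wherever $\psi$ is differentiable. In particular, if learner $k$ plays $f(s/r_k)$ for a continuous rule $f$, then $\psi$ is continuously differentiable and $f=\nabla\psi$ on the surface $\{\psi=0\}$.*

Theorems 5 and 6 are proved in Appendix C.

## 6 Examples

### 6.1 Quadratic hedging functions

Suppose $\mathcal Y$ spans $\mathbb R^d$, and take $W(\bar y)=|\bar y|^2/2$. Up to normalization, $G(s)=|\Pi s|$, where $\Pi$ is Euclidean projection onto $\bar{\mathcal Y}$. Put

$$M=\max_{y\in\mathcal Y}|y|,\qquad D=\max_{y\in\mathcal Y,\ \|c\|\le1}|(y\cdot c)u-c|^2 .$$

We have $y\cdot s\le y\cdot\Pi s\le M|\Pi s|$, with equality when $s=y$ is a longest hypothesis. So $\alpha=M$. The Hessian of $G^2/2$ is at most the identity. It equals the identity in the interior of $\bar{\mathcal Y}$, where $f$ takes every value in the relative interior of $\mathcal Y$. So $\kappa=D$, and Theorem 3 gives

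$$R(T)=(1+o(1))\,M\sqrt{DT}.$$

Thus the bound $M\sqrt{DT}$ from [1, Theorem 3] is asymptotically exact for every such hypothesis set. For regret matching with costs in $[0,1]^d$, we have $M=1$ and $D=d-1$, so the worst-case regret is $(1+o(1))\sqrt{(d-1)T}$.

### 6.2 Averaging two rules

On the simplex, let $f_k(s)$ have coordinates proportional to $[s_i]_+^k$. Both $f_1$ and $f_2$ are no-regret. Consider $f=(f_1+f_2)/2$, and write $P_k=\sum_is_i^k$. On the positive orthant, the form $\omega=f(s)\cdot ds$ satisfies

$$\omega=\frac{dP_2}{4P_1}+\frac{dP_3}{6P_2},\qquad \omega\wedge d\omega=-\frac{dP_1\wedge dP_2\wedge dP_3}{24P_1^2P_2}.$$

By the Vandermonde determinant, the last expression is nonzero wherever three coordinates are distinct. A potential would give $\omega=m\,d\ln G$, and hence $\omega\wedge d\omega=0$. By Theorem 1, $f$ has linear regret for every $d\ge3$.

### 6.3 Limits of the converse

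*The potential need not be convex, nor the rule continuous.* On the simplex, take distinct positive probability vectors $b$ and $b'$, and let $F_b(s)=\sum_ib_i[s_i]_+^2$. Play the normalized gradient of whichever of $F_b,F_{b'}$ is smaller. Then $F=\min(F_b,F_{b'})$ grows by at most $1$ per trial, so $R(T)=O(\sqrt T)$. The unique potential $\sqrt F$ has a concave kink at $u$, where the rule is discontinuous.

*Some symmetry is needed.* Let $f$ be the softmax outside a bounded set and arbitrary inside it, and play $f(\eta s)$ with $\eta\le1$. The quantity $\ln\sum_ie^{\eta s_i}$ is bounded just after any visit to that set, and otherwise grows by $O(\eta^2)$ per trial. So the regret is $O(1/\eta+\eta T)$, however $f$ was altered.

## 7 Discussion

For memoryless scale-free rules, low regret forces a potential, the potential gives lower bounds that match the usual analysis in the smooth case, and convex hedging functions approach the best leading constant. One practical consequence is that a rule of this kind which is designed by hand or fitted to data should be parameterized through its potential.

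The results use the adversary's freedom to choose costs in every direction, so they do not characterize learning in one fixed game with a restricted cost set. Learners with other state, such as clipped or counterfactual regrets, are covered only by Theorem 6. We have not characterized which discontinuous rules with a potential have regret $o(T)$. It would also be interesting to find a converse for internal regret, where the moves fill only a small subspace of the state space.

## A Proof of main results—I

We prove Theorem 1 in three steps. First, a locally bounded field is a gradient unless it has profitable cycles at every small step size. Second, the field $p$ is locally bounded unless the rule has linear regret. Third, profitable cycles of $p$ give linear regret.

### A.1 Circulation without regularity

In this subsection $U\subset\mathbb R^d$ is open and connected, and $p:U\to\mathbb R^d$ is any locally bounded function. A *chain* is a sequence $x_0,\dots,x_n$ in $U$. Its *links* are the vectors $x_{j+1}-x_j$, and its *gain* is

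$$-\sum_{j<n}p(x_j)\cdot(x_{j+1}-x_j).$$

We say that $p$ has a *pump* if there are a compact set $Q\subset U$, a point $x_0$, and constants $I,\ell,\delta_0>0$ with the following property. For every $\delta\le\delta_0$, some chain in $Q$ leads from $x_0$ back to $x_0$, has at most $\ell/\delta$ links, each of length at most $\delta$, and has gain at least $I$.

**Lemma 7** *If $p$ has no pump, it is continuous almost everywhere. There is a locally Lipschitz function $g$ such that, for every segment $[x,x']\subset U$,*

$$g(x')-g(x)=\int_0^1p\big(x+t(x'-x)\big)\cdot(x'-x)\,dt \tag{7}$$

*as a Riemann integral. In particular, $\nabla g=p$ wherever $p$ is continuous.*

PROOF: Define the upper envelope

$$h(x,e)=\lim_{\epsilon\downarrow0}\ \sup_{|x'-x|\le\epsilon}\big(-p(x')\cdot e\big).$$

It is upper semicontinuous in $x$, and so it is Borel even if $p$ is not.

Consider a segment $x+te$, $0\le t\le b$, with $|e|=1$, and put $\phi(t)=h(x+te,e)$. Averaging over the offset of a grid of spacing $\delta/2$ shows that some such grid $(t_j)$ in $[0,b]$ has $(\delta/2)\sum_j\phi(t_j)\ge\int_0^b\phi$. Choose $x_j$ within $\delta^2$ of $x+t_je$ with $-p(x_j)\cdot e\ge\phi(t_j)-\delta$. Join the endpoints of the segment through these points. For small $\delta$, the resulting chain has $O(1/\delta)$ links of length at most $\delta$, and gain at least $\int_0^b\phi-O(\delta)$.

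Concatenating such chains shows that a closed polygon with $\oint h>0$ gives a pump. So $\oint h\le0$ for every closed polygon in $U$.

Apply this to a segment traversed in both directions. The sum $h(x,e)+h(x,-e)$ is the oscillation of $p\cdot e$ at $x$, so it is nonnegative. It must therefore vanish almost everywhere on every segment parallel to $e$. On such a segment $p\cdot e$ is Riemann integrable, and $h(\cdot,e)=-p\cdot e$ almost everywhere. Taking $e$ to be each coordinate vector and using Fubini's theorem shows that $p$ is continuous almost everywhere.

Using both orientations of a closed polygon now gives $\oint p\cdot dx=0$. Integration along polygonal paths from a fixed point defines $g$. The remaining claims follow from (7). □

### A.2 Steering the regret vector

**Lemma 8** *Suppose the scale-free rule $f$ does not have linear regret. Then every ray in $\Omega$ contains a reachable point, and $m$ has a positive lower bound on each compact subset of $\Omega$.*

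PROOF: Fix a compact $Q\subset\Omega$. Let $\rho_0=\min_Q\rho>0$, and choose $\tau>0$ with $\tau\|\sigma\|\le1$ on $Q$.

*Walking toward a ray.* Let $\sigma\in Q$, and suppose the state is $a\sigma+bu$ with $a,b\ge0$, not both zero. If the rule plays $y$, use the move $\tau(\sigma-(y\cdot\sigma)u)$. If this would make $b$ negative, shorten it so that $b$ becomes zero. Each full move adds $\tau$ to $a$, and the regret is at least $a\rho_0$.

Since $f$ does not have linear regret, a walk from a reachable state must arrive at $b=0$. Also $m(\sigma)>0$. Otherwise every move from $b=0$ would be full, so at least every second move would be full, and the regret would be linear.

*Getting started.* Choose $y'\in\mathcal Y$ different from $f(0)$. These two vectors are linearly independent, so some move $\sigma_1$ at $0$ has $y'\cdot\sigma_1>0$. Thus $\sigma_1\in\Omega$, and the walk with $Q=\{\sigma_1\}$ shows that $m(\sigma_1)>0$. The move $m(\sigma_1)u-\sigma_1$ now leads to a positive multiple of $u$. From there we can walk toward any $\sigma\in\Omega$. So every ray is reached, and $m>0$ on $\Omega$.

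*The uniform bound.* Suppose some $\sigma\in Q$ has $m(\sigma)\le2^{-n-1}\rho_0$. After the first two moves, walk toward $\sigma$ for at most $n$ trials. If the ray has not been reached, the regret is at least $n\tau\rho_0$. Otherwise run $n$ phases as follows.

A phase starts at $r\sigma'$, where $\sigma'=\sigma-\beta u$ and initially $\beta=0$. Put $\mu=m(\sigma')$. The move $\tau(\sigma'-\mu u)$ leads to $(r+\tau)\sigma''$, where

$$\sigma''=\sigma'-\frac{\tau\mu}{r+\tau}\,u .$$

Put $\mu''=m(\sigma'')$. If $\mu''\le2\mu$, end the phase. Otherwise use the move $-\tau'(\sigma''-\mu''u)$, which leads to

$$(r+\tau-\tau')\sigma'+\Big[\tau'\mu''-(r+\tau-\tau')\frac{\tau\mu}{r+\tau}\Big]u .$$

The bracket is negative at $\tau'=0$ and positive at $\tau'=\tau/2$. Choose $\tau'$ to make it zero, and end the phase.

Each phase increases $r$ by at least $\tau/2$, at most doubles $\mu$, and increases $\beta$ by at most $\mu$. So all directions visited have $\beta\le2^nm(\sigma)\le\rho_0/2$, and they lie in $\Omega$. The final regret is at least $n\tau\rho_0/4$.

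In both cases $R(3n+2)\ge n\tau\rho_0/4$. If $\inf_Qm=0$, this holds for every $n$, so $f$ has linear regret. □

### A.3 Following a chain

We return to the field $p=f/m$ on $\Omega$.

**Lemma 9** *Suppose $m$ has a positive lower bound on the compact set $Q\subset\Omega$, and let $\ell>0$. There is $c_0>0$ with the following property. Let $x_0,\dots,x_n$ be a chain in $Q$ of total length at most $\ell$, whose links have length at most $\delta\le c_0/(1+r)$. Then $n$ moves, each of seminorm at most $r\delta/c_0$, lead from $rx_0$ to a point $r'x_n$ with $r'\ge r\exp(\mathrm{gain})$.*

PROOF: Let $|p|\le P$ on $Q$, and require $c_0\le1/(2P)$. Apply (4) to each link. The increments are orthogonal to the rule's plays because $p(x)\cdot x=1$, and (4) gives the bound on $r'$.

A link of length $b$ changes the logarithm of the radial factor by at most $2Pb$. So that factor never exceeds $re^{2P\ell}$. Each increment therefore has seminorm at most $Cr\delta$, where $C$ does not depend on $r$, $\delta$ or the chain. Require also $c_0\le1/C$. □

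PROOF **(of Theorem 1)**: (a) By Lemma 8, $p$ is locally bounded. Suppose it has a pump based at $x_0$. Reach a point $r_0x_0$, and follow the pump repeatedly, using $\delta=\min(\delta_0,c_0/(1+r_k))$ on the circuit that starts at $r_kx_0$. Lemma 9 gives $r_{k+1}\ge e^Ir_k$, and this circuit takes $O(1+r_k)$ trials.

By geometric growth, the circuit that starts at $r_kx_0$ ends by trial $O(r_k)$. For any $T$ during that circuit, $R(T)\ge r_k\rho(x_0)$. So $f$ has linear regret, a contradiction.

Lemma 7 now provides $g$, which we normalize by $g(u)=0$. Put $G=e^g$ on $\Omega$ and $G=0$ on $\mathcal S$. Since $p(s)\cdot s=1$, Equation (7) gives $g(\lambda s)=g(s)+\ln\lambda$. So $G$ is homogeneous. Also,

$$G(s+z)\le G(s)\qquad\text{for all } s \text{ and all } z\in\mathcal S. \tag{8}$$

Indeed, if $s+z\in\Omega$, then subadditivity of $\rho$ puts the whole segment $[s,s+z]$ in $\Omega$, and $p\cdot z\le0$ along it.

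Since $s-\rho(s)u\in\mathcal S$, Equation (8) gives $G\le[\rho]_+$. So $G$ is continuous on $\mathbb R^d$. The functions $p=f/m$ and $f=p/(u\cdot p)$ have the same continuity points in $\Omega$. At these points $\nabla G=Gp$, which gives (3).

For any potential $\tilde G$, Euler's identity $s\cdot\nabla\tilde G=\tilde G$ and (3) give $\nabla\ln\tilde G=p$ almost everywhere. Since $\Omega$ is connected, $\tilde G=G$.

(b) Necessity follows from (a). Suppose $f$ is continuous on $\Omega$ and has a potential. Euler's identity gives $m=G/(u\cdot\nabla G)$ almost everywhere, so $m$ is locally bounded away from zero. Hence $p$ is continuous, and $G$ is continuously differentiable on $\Omega$.

Put $z_t=s_t/T$, so that $|z_t|\le L$ for $t\le T+1$. Fix $\epsilon>0$. The set $\{|z|\le L,\ G(z)\ge\epsilon\}$ is a compact subset of $\Omega$. If $z_t$ lies in it, (2) and (3) give $G(z_{t+1})-G(z_t)=o(1/T)$ uniformly. Otherwise $G(z_{t+1})\le\epsilon+o(1)$. So $G(z_{T+1})\le\epsilon+o(1)$ for every cost sequence.

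Thus $G(z_{T+1})\to0$ uniformly. Since $G$ is bounded away from zero on each set $\{|z|\le L,\ \rho(z)\ge\epsilon\}$, we get $R(T)=o(T)$.

(c) Necessity follows from Lemma 8 and the identity $p=\nabla g$. Conversely, $\Omega$ is star-shaped, so a symmetric Jacobian gives $p=\nabla g$ for some $g$. The construction in (a) then gives a potential, and (b) applies. □

## B Proof of main results—II

### B.1 Transporting the potential

Suppose $f$ is scale-free and does not have linear regret, and fix $\sigma,\sigma'\in\Omega$. Subdivide the polygonal path from $\sigma$ through $u$ to $\sigma'$ into $O(1/\delta)$ links of length at most $\delta$. By (7), the gain of this chain tends to $g(\sigma)-g(\sigma')$ as $\delta\to0$. So, for $\delta\le c_0/(1+r)$, Lemma 9 gives $O(1/\delta)$ moves, each of seminorm $O(r\delta)$, from $r\sigma$ to a point $r'\sigma'$ with

$$r'G(\sigma')\ge(1-o(1))\,rG(\sigma)\qquad(\delta\to0). \tag{9}$$

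PROOF **(of Theorem 2)**: Summing the inequality in (ii) gives (i). Assume (i). Theorem 1 provides a potential $G$. Following [9], define

$$V(s)=\sup\Big\{[\rho(s_{\rm end})]_+^2-K^2\sum_t\|\Delta_t\|^2\Big\},$$

where the supremum is over all finite runs of the rule from $s$, including the empty run, with increments of any size. Then $V\ge[\rho]_+^2$ and $V(0)=0$. Also,

$$V(s+\Delta)\le V(s)+K^2\|\Delta\|^2\qquad\text{whenever } f(s)\cdot\Delta=0. \tag{10}$$

Since $f$ is constant on $\mathcal S$, it is invariant under scaling everywhere. So $V$ is homogeneous of degree two. By (10) and Lemma 8, $V$ is finite on $\Omega$.

Apply (10) along the moves of (9) with $r=1$. This gives $r'^2V(\sigma')\le V(\sigma)+O(\delta)$. Letting $\delta\to0$ shows that $V(\sigma')/G(\sigma')^2\le V(\sigma)/G(\sigma)^2$. The two points are arbitrary, so $V=\beta G^2$ on $\Omega$ for a constant $\beta$.

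Put $F=\beta G^2$. Then $[\rho]_+^2\le F\le V$ everywhere, and (10) gives the required inequality for $s\in\Omega$. For $s\in\mathcal S$ we have $f(s)=f(0)$, so (8) and (10) give

$$F(s+\Delta)\le F(\Delta)\le V(\Delta)\le K^2\|\Delta\|^2. \qquad\square$$

### B.2 Low regret bounds the curvature

In this subsection $f$ is scale-free and $\gamma=\liminf R(T)/\sqrt T$ is finite.

**Lemma 10** *For each closed ball $B\subset\Omega$ there is a constant $\Lambda_B$ such that*

$$g(x')\le g(x)+p(x)\cdot(x'-x)+\tfrac12\Lambda_B|x'-x|^2\qquad\text{for all } x,x'\in B. \tag{11}$$

PROOF: Take $c_0$ from Lemma 9 with $Q=B$ and $\ell=2\operatorname{diam}B$. Suppose that $(p(x')-p(x))\cdot(x'-x)=\Lambda b^2$, where $b=|x'-x|>0$ and $\Lambda>0$.

From the state $rx$, divide $[x,x']$ into $n=\lceil b(1+r)/c_0\rceil$ equal parts, and follow them out and back. The gain telescopes to $\Lambda b^2/n$. So $r^2$ increases by at least $2r^2\Lambda b^2/n$ in $2n$ trials.

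Repeating this trip sends $r$ to infinity, and $r^2$ grows by at least $\Lambda c_0^2-o(1)$ per trial. One trip takes only $O(r)$ trials, so $R(T)\ge(1-o(1))\,c_0\,\rho(x)\sqrt{\Lambda T}$. Therefore $\Lambda\le\Lambda_B:=(\gamma/(c_0\min_B\rho))^2$. Integrating this bound by (7) gives (11). □

Equation (11) says that $g-\Lambda_B|\cdot|^2/2$ is concave on $B$, with supergradient $p(x)-\Lambda_Bx$. We use Alexandrov's theorem in the following form [16, Theorems 13.2 and 13.51]: at almost every point, a finite concave function has a second-order expansion, and all its supergradients have the corresponding first-order expansion. Thus almost every $\sigma\in\Omega$ has a matrix $J=\nabla^2g(\sigma)$ with

$$p(x)=p(\sigma)+J(x-\sigma)+o(|x-\sigma|). \tag{12}$$

If $f(\sigma)\cdot e=0$, then $G\,\nabla^2G[e,e]=G^2J[e,e]$ at $\sigma$. In particular, $\kappa$ is well defined.

**Lemma 11** *If $\kappa>0$, then $\alpha\sqrt\kappa\le\gamma$. In every case $\kappa<\infty$.*

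PROOF: Take $\sigma$ satisfying (12), scaled so that $G(\sigma)=1$. Take a move $e$ at $\sigma$ with $q=J[e,e]>0$, and fix $\theta\in(0,1)$.

From $r\sigma$, use the move $r\delta e$, where $\delta=\min(\delta_0,\theta/r)$. Then return to the ray of $\sigma$. By (4) and (12), the new radial factor is

$$r'=r\big(1+\delta^2q+o(\delta^2)\big).$$

The returning increment $(r'-r)\sigma-r\delta e$ has seminorm at most $r\delta(1+O(\delta))$. If $\delta_0$ is small enough, it is a legal move and $r'\ge r(1+\delta^2q/2)$.

So $r\to\infty$ under repetition, and eventually each pair of trials adds $2\theta^2q+o(1)$ to $r^2$. After $t$ trials, $r^2=(\theta^2q+o(1))t$.

Now use (9), with $\delta=c_0/(1+r)$, to travel to the ray of any $\sigma'\in\Omega$. This takes $O(\sqrt t)$ more trials. Hence $\gamma\ge\theta\sqrt q\,\rho(\sigma')/G(\sigma')$. Taking suprema proves the first claim. The second follows because $\alpha\ge1$. □

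For each $s$, the function $t\mapsto G(s+tu)$ is continuous, is zero for $t\le-\rho(s)$, and afterwards increases strictly to infinity. So there is a unique $\psi(s)$ for which

$$\sigma(s)=s-\psi(s)u\qquad\text{satisfies}\qquad G(\sigma(s))=1 .$$

**Lemma 12** *The function $\psi$ is Lipschitz, and locally it is a concave function plus a quadratic. For almost every $s$ and every $e$,*

$$\nabla\psi(s)=f(\sigma(s)),\qquad \nabla^2\psi(s)[e,e]\le\kappa\,m(\sigma(s))\,\|e\|^2. \tag{13}$$

*The inequality also holds in the sense of distributions. Moreover, $\kappa>0$.*

PROOF: Equation (8) gives $\psi(s+h)\le\psi(s)+\rho(h)$, so $\psi$ is Lipschitz. Apply (11) to $\sigma(s)$ and $\sigma(s')$, where $g$ vanishes, and multiply by $m(\sigma(s))$. This gives, with a locally uniform constant $C$,

$$\psi(s')\le\psi(s)+f(\sigma(s))\cdot(s'-s)+C|s'-s|^2 ,$$

which proves the first claim.

The points of $\Omega$ where the expansions fail, or where the maximum in (5) exceeds $\kappa$, form a null union of rays. The locally Lipschitz map $z\mapsto z/G(z)+(\ln G(z))u$ takes the ray through $\sigma(s)$ onto the line $s+\mathbb Ru$. So $\sigma(s)$ avoids the exceptional rays for almost every $s$.

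At such a point $\sigma$, suppose $f(\sigma)\cdot e=0$. Expand the identity $g(\sigma+te-\psi(\sigma+te)u)=0$, using $p\cdot u=1/m$. The result is

$$\psi(\sigma+te)=\tfrac12t^2m(\sigma)J[e,e]+o(t^2).$$

Adding a multiple of $u$ to $e$ changes only the linear term and leaves $\|e\|$ unchanged. This proves (13). The singular part of the Hessian of a concave function is nonpositive, so the distributional inequality follows.

If $\kappa=0$, then $\psi$ is concave. Since $G$ is homogeneous and is positive exactly on $\Omega$, we have $\psi(\lambda s)/\lambda\to\rho(s)$ as $\lambda\to\infty$. So $\rho$ is concave too. This is impossible, because $\mathcal Y$ has two distinct points. □

### B.3 The exact rate

PROOF **(of Theorem 3)**: Part (a) follows from Lemmas 10–12. For (b), it remains to prove the upper bound.

Let $F=G^2$. Since $F$ is nonnegative and has a Lipschitz gradient, $|\nabla F|^2=O(F)$. So $G$ is Lipschitz. On $\Omega$,

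$$u\cdot\nabla F=2G^2/m\ge2G^2/\rho\ge2G/\alpha .$$

Suppose $r=G(s)$ is large, and let $\Delta$ be a move at $s$. Since $f=\nabla F/(u\cdot\nabla F)$ is bounded, we have $|f(s')-f(s)|=O(1/r)$ whenever $|s'-s|\le L+1$, uniformly in $s$.

At such a point $s'$, write $\Delta=\Delta'+bu$ with $b=f(s')\cdot\Delta=O(1/r)$. Then $\Delta'$ is a move at $s'$. The Hessian of $F$ is bounded, so for almost every such $s'$,

$$\nabla^2F(s')[\Delta,\Delta]\le2\kappa+O(1/r).$$

Integrate along almost every segment parallel to $[s,s+\Delta]$, and pass to the limit using continuity of $\nabla F$. Since $\nabla F(s)\cdot\Delta=0$, we obtain

$$F(s+\Delta)\le F(s)+\kappa+O(1/r).$$

When $r$ is bounded, so is $F(s+\Delta)$. Hence $F(s_{T+1})\le(\kappa+o(1))T$, and $\rho\le\alpha G$ finishes the proof. □

### B.4 Convex hedging functions

PROOF **(of Theorem 4)**: *Lower bound.* We may assume $\gamma=\liminf R(T)/\sqrt T<\infty$. We transfer (13) to the convex dual of $\psi$, in the spirit of the convex envelope arguments of [17]. For $y\in\mathcal Y$, define

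$$w(y)=\sup_s\,\big(y\cdot s-\psi(s)\big)=\sup_{G(\sigma)=1}y\cdot\sigma .$$

This function is convex, and $1\le w\le\alpha$. Since $m(\sigma)\le w(f(\sigma))$ when $G(\sigma)=1$, Lemma 12 gives

$$\nabla^2\psi[e,e]\le\kappa\,w(\nabla\psi)\,\|e\|^2\le\kappa\alpha\|e\|^2. \tag{14}$$

Fix $y$ in the relative interior of $\mathcal Y$, where $w$ is continuous, and fix $\epsilon>0$. The function $\chi(s)=\psi(s)-y\cdot s+w(y)$ is nonnegative, is invariant along $u$, and has infimum zero. Nonnegativity and (14) imply $\|\nabla\chi\|_*^2\le2\kappa\alpha\chi$ almost everywhere. In particular, $\sqrt\chi$ is Lipschitz.

So if $\chi(s)\le t^2$, then $\|\nabla\psi(s')-y\|_*=O(t)$ for almost every $s'$ with $\|s'-s\|<2t$. For small $t$ and $\|e\|\le1$, Equation (14) now gives

$$\psi(s+te)+\psi(s-te)-2\psi(s)\le\kappa(w(y)+\epsilon)t^2 .$$

Let $\xi$ be small and parallel to $\mathcal Y$, and choose $e$ with $\xi\cdot e=\|\xi\|_*$. Evaluate the suprema defining $w(y\pm\xi)$ at $s\pm te$, and let $\chi(s)\to0$. This yields

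$$w(y+\xi)+w(y-\xi)-2w(y)\ge2t\|\xi\|_*-\kappa(w(y)+\epsilon)t^2 .$$

At $t=\|\xi\|_*/(\kappa(w(y)+\epsilon))$, the right side equals $\|\xi\|_*^2/(\kappa(w(y)+\epsilon))$. Since $\epsilon$ is arbitrary and $w$ is convex, it follows that

$$\nabla^2w[\xi,\xi]\ge\frac{\|\xi\|_*^2}{\kappa w}$$

in the sense of distributions on the relative interior of $\mathcal Y$.

Let $Z$ be a random point with a smooth density, compactly supported in that relative interior. For $\epsilon\in(0,1)$, put $\tilde w(y)=E\,w((1-\epsilon)y+\epsilon Z)$. This function is smooth near $\mathcal Y$ and takes values in $[1,\alpha]$. By Jensen's inequality,

$$\nabla^2\tilde w[\xi,\xi]\ge\frac{(1-\epsilon)^2\|\xi\|_*^2}{\kappa\tilde w}.$$

So $v=\sqrt\kappa\,\tilde w/(1-\epsilon)$ is admissible. Letting $\epsilon\to0$ gives $\gamma^*\le\alpha\sqrt\kappa\le\gamma$.

*Upper bound.* Let $v$ be admissible. The potential of $W$ is $F=H^2/2$, where

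$$H(s)=\max_{y\in\mathcal Y}\,[y\cdot s]_+/v(y).$$

The second derivative of $W$ at $\lambda y$, in the direction $by+\xi$, is

$$(bv+\nabla v\cdot\xi)^2+v\,\nabla^2v[\xi,\xi].$$

By (6) and compactness, this form is uniformly positive definite. So $W$ is strongly convex on $\bar{\mathcal Y}$, its maximizer is unique, and $F$ has a Lipschitz gradient. Also, $F=0$ on $\mathcal S$, and

$$\operatorname{dist}(s,\mathcal S)\le|u|\,[\rho(s)]_+\le|u|\,(\max v)\,H(s).$$

These are Gordon's three conditions. On $\Omega$, the algorithm plays the maximizer $y_0$ in the definition of $H$, so it is scale-free.

Put $r=H(s)>0$. The function $y\mapsto v(y)-y\cdot s/r$ is nonnegative on $\mathcal Y$ and vanishes at $y_0$. Write $z=\|y-y_0\|_*$ and $\bar v=\max(v(y),v(y_0))$. Since $v\le\bar v$ on the segment $[y_0,y]$, Equation (6) shows that this function is at least $z^2/(2\bar v)$. For any move $\Delta$ at $s$, therefore,

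$$y\cdot(s+\Delta)\le rv(y)+z-\frac{rz^2}{2\bar v}.$$

The sum of the last two terms is at most $\bar v/(2r)$. It is positive only if $z<2\bar v/r$, in which case $\bar v/v(y)=1+O(1/r)$. So, for large $r$,

$$H(s+\Delta)^2\le r^2+1+O(1/r).$$

When $r$ is bounded, so is $H(s+\Delta)$. Hence $H(s_{T+1})^2\le(1+o(1))T$, and $\rho\le(\max v)H$ completes the proof. □

## C Additional proofs

PROOF **(of Theorem 5)**: Apply Lemma 7 with $U=\mathbb R^d$ and $p=f$. Suppose $f$ has a pump. If $\eta s$ equals $x_j$ modulo $u$, the increment

$$\eta^{-1}\big[(x_{j+1}-x_j)-\big(f(x_j)\cdot(x_{j+1}-x_j)\big)u\big]$$

takes it to $x_{j+1}$ modulo $u$. This is a legal move when $\delta$ is a sufficiently small fixed multiple of $\eta$. The base point of the pump can be reached, modulo $u$, in finitely many trials.

Each circuit then takes $O(1/\eta)$ trials and adds to $s$ a multiple of $u$ with coefficient at least $I/\eta$. So $\liminf_TR_\eta(T)/T$ is bounded away from zero for all small $\eta$, contrary to assumption.

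Thus $f$ has no pump. Take $\psi=g-g(0)$. Since $f$ takes values in $\mathcal Y$, Equation (7) shows that $\psi$ is Lipschitz and that $\psi\le\rho$. □

PROOF **(of Theorem 6)**: Let $\mathcal Z$ be the set of subsequential limits of $s^{(k)}/r_k$, where learner $k$ can be brought to $s^{(k)}$ at a time $t_k$ with $(T_k-t_k)/r_k\to\infty$. Then $0\in\mathcal Z$, and $\rho\le1$ on $\mathcal Z$. Define

$$\psi(s)=\inf\{t:\ s-tu\in\mathcal Z\}.$$

It follows that $\psi\ge\rho-1$ and $\psi(s+tu)=\psi(s)+t$.

Given $z\in\mathcal Z$ and $h\in\mathbb R^d$, extend the corresponding histories by $n_k=\lceil r_k\|h\|\rceil+1$ trials, each with cost $-r_kh/n_k$. Along a subsequence, the average of the learner's plays in these trials tends to some $\bar y\in\mathcal Y$. By (1), $z+h-(\bar y\cdot h)u\in\mathcal Z$. Taking $z=s-tu$ gives

$$\psi(s+h)\le t+\bar y\cdot h. \tag{15}$$

With $s=0$ and $t=0$, this shows $\psi\le\rho$. Letting $t$ approach $\psi(s)$ shows $\psi(s+h)\le\psi(s)+\rho(h)$. So $\psi$ is Lipschitz.

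Suppose $\psi$ is differentiable at $s$, and put $z_0=s-\psi(s)u$. For a unit vector $e$, apply (15) with $h=\epsilon e$ and $t\le\psi(s)+\epsilon^2$. It gives $\bar y\cdot e\ge\nabla\psi(s)\cdot e-o(1)$ as $\epsilon\to0$.

For large $k$ in the subsequence, the rescaled regret vector stays within $O(\epsilon)$ of $z_0$ during the added trials. At least one play $y$ in those trials has $y\cdot e\ge\bar y\cdot e-\epsilon$. A diagonal subsequence therefore gives a limit play $y$ at $z_0$ with $y\cdot e\ge\nabla\psi(s)\cdot e$. Since $e$ is arbitrary, the separation theorem gives $\nabla\psi(s)\in\mathcal Y(z_0)$.

Finally, if learner $k$ plays $f(s/r_k)$ with $f$ continuous, the only possible limit play at $z$ is $f(z)$. The gradient of the Lipschitz function $\psi$ then agrees almost everywhere with the continuous function $f(s-\psi(s)u)$. So $\psi$ is continuously differentiable, and the two agree everywhere. □
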